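# Sharp Limits on the Existence of $L_1$ over $L_2$ Minimizers for Signal Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** The constrained and penalized $L_1/L_2$ models, for arbitrary or nonnegative signals, are known to have global solutions when the null space of the $m\times n$ sensing matrix has the $\mu$-spherical section property and the signal has fewer than $m/\mu$ nonzero entries. We study how far this can be improved.

First, we prove an exact dichotomy for the spike–Walsh dictionary with $m$ a power of $4$, where $m/\mu=2\sqrt m$. It holds for all signals on all but a vanishing fraction of the supports of any given size $s\le cm/\log m$. If $\|x_0\|_1^2/\|x_0\|_2^2\le2\sqrt m$, the signal $x_0$ is the unique solution of the constrained model. Otherwise that model has no solution at all, and neither has the penalized model with a small parameter, although basis pursuit recovers $x_0$. For entries of equal magnitude, solvability is lost at exactly $m/\mu+1$ nonzeros. Second, we construct matrices with the same dichotomy for every integer $2\le m/\mu\le cm/\log(en/m)$. Third, for matrices in general position, both hypotheses can be dropped when signals are arbitrary, but not when they are nonnegative. For Gaussian matrices with $n/m\to\alpha>2$, the nonnegative constrained model is unsolvable on an open set of feasible data with probability bounded away from zero.

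**Keywords** Sparse recovery · fractional programming · existence of solutions · spherical section property · uncertainty principle

**Mathematics Subject Classification** 90C26 · 90C32 · 94A12

&nbsp;

In compressive sensing, one looks for a sparse vector $x\in\mathcal X$ with $Ax=b$, where $A\in\mathbb R^{m\times n}$, $m<n$, and $\mathcal X$ is $\mathbb R^n$ or $\mathbb R^n_+$. Basis pursuit does this by minimizing $\|x\|_1$. A scale-invariant alternative [3, 4] minimizes $R(x):=\|x\|_1/\|x\|_2$, with $R(0):=1$. It leads to the constrained model

$$\min\{R(x)\mid x\in\mathcal X,\ Ax=b\}\tag{1}$$

and, for $\gamma>0$, the penalized model

$$\min_{x\in\mathcal X}F(x):=\gamma R(x)+\tfrac12\|Ax-b\|_2^2 .\tag{2}$$

Since $R$ is bounded, neither problem need have a solution. Say that the null space $\mathcal N(A)$ has the *$\mu$-spherical section property* if $R(d)^2\ge m/\mu$ for all its nonzero vectors. Zeng, Yu and Pong [2, Theorem 3.4] proved that (1) with $\mathcal X=\mathbb R^n$ is then solvable, provided that

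$$b=A\hat x\quad\text{for some }\hat x\in\mathcal X\text{ with }\|\hat x\|_0<m/\mu.\tag{3}$$

Tao and Zhang [1, Sect. 2] extended this to both models and both choices of $\mathcal X$. Later existence theorems for squared and sorted ratios [6, 7, 8] use hypotheses of the same kind. Other work gives sufficient conditions for recovery [5] and shows that (1) and (2) are strongly NP-hard [9].

These results leave open what happens once (3) fails. A single unsolvable instance is easy to write down: let one vector with $k$ equal nonzero entries span $\mathcal N(A)$, and put a signal with $k+1$ equal entries elsewhere. This example has $n=m+1$ and says nothing about typical signals or standard matrices. For those, (3) might be as pessimistic as the coherence bound for basis pursuit. For spikes and sines, that bound stops at order $\sqrt m$, while basis pursuit recovers typical signals of sparsity $m/\log m$ [12].

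We show that the existence theory admits no such improvement. Our contributions are threefold.

1. For the spike–Walsh dictionary and most supports of size at most $cm/\log m$, model (1) either recovers the signal or has no solution, according to whether $R(x_0)^2\le m/\mu$ (Theorem 2). Nonexistence persists under small noise, and in (2) for small $\gamma$. It also holds for most data $b$ (Theorem 3).
2. The bound in (3) is sharp for every integer value of $m/\mu\ge2$, up to a constant fraction of the largest value that any matrix can have (Theorem 4).
3. For matrices in general position, the two choices of $\mathcal X$ behave differently. With $\mathcal X=\mathbb R^n$, solutions always exist (Theorem 5). With $\mathcal X=\mathbb R^n_+$ and Gaussian $A$, existence for all feasible data holds with probability tending to one when $n/m\to\alpha<2$, but not when $\alpha>2$ (Theorem 6).

It already follows from [1, 2] that a signal with a larger ratio than some null vector in $\mathcal X$ is not optimal. The difficulty is to exclude every other feasible point. We do so with a stability form of the inequality $R(v)R(Hv)\ge\sqrt m$, where $H$ is the Walsh transform. This inequality is due to Bandeira, Lewis and Mixon [11], who also showed, for cyclic groups, that its extremizers are the Dirac combs of Donoho and Stark [10]. That near-extremizers of Fourier inequalities lie close to cosets of subgroups is an idea of Fournier, developed by Eisner and Tao [13]. We prove the version needed here, which has a linear rate in the $L_1$ norm and a constant independent of $m$.

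Section 1 collects notation and known facts. Section 2 proves the dichotomy under two deterministic conditions, which are verified in Sections 3 and 4. Section 5 treats matrices in general position, and Section 6 concludes.

## 1 Preliminary

We write $\|\cdot\|$ for $\|\cdot\|_2$, $[n]=\{1,\dots,n\}$, $\sharp S$ for the cardinality of $S$, and $\mathbf 1_S$ for its indicator vector. The vector $x_S$ agrees with $x$ on $S$ and vanishes elsewhere. The letters $c,C$ denote positive absolute constants, which we do not optimize. Throughout, $b\in A\mathcal X\setminus\{0\}$, and "solution" means global solution. Put

$$\Delta_\lambda(x):=\|x\|_1-\lambda\|x\|,\qquad f^*_{dc}:=\min\{R(d)\mid d\in\mathcal N(A)\cap\mathcal X,\ d\ne0\},$$

with $f^*_{dc}=+\infty$ if there is no such $d$. We use three known facts.

**(F1)** (Kashin, Garnaev–Gluskin; see [15, Chaps. 9, 10].) There is an absolute $c_1>0$ such that, for all $m<n$, some subspace of $\mathbb R^n$ of codimension $m$ satisfies $R^2\ge c_1m/\log(en/m)$ on its nonzero vectors. The null space of a standard Gaussian $m\times n$ matrix has this property with probability tending to one as $m\to\infty$. Every subspace of codimension $m$ contains a nonzero vector with $R^2\le C\max\{1,m/\log(en/m)\}$.

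**(F2)** (Wendel [16].) For a standard Gaussian $m\times n$ matrix, $\mathcal N(A)\cap\mathbb R^n_+=\{0\}$ with probability $2^{1-n}\sum_{i<m}\binom{n-1}{i}$. As $n/m\to\alpha$ and $m\to\infty$, this tends to $1$ if $\alpha<2$ and to $0$ if $\alpha>2$.

**(F3)** (Hoffman [17].) If $\mathcal H=\{x\ge0\mid Ax=b\}$ is nonempty, there is $C_A$ such that $\operatorname{dist}(x,\mathcal H)\le C_A\|Ax-b\|$ for all $x\ge0$.

Two definitions isolate what the dichotomy needs. For an integer $k\ge2$, let $\mathcal D_k$ consist of $0$ and all vectors of $\mathcal N(A)$ that have exactly $k$ nonzero entries, all of the same magnitude.

**Definition 1.** Let $C_0\ge1$. The matrix $A$ is *$(k,C_0)$-stable* if $\mathcal D_k$ contains a nonzero nonnegative vector and, for every $x\in\mathbb R^n$, there is $d\in\mathcal D_k$ with

$$\|x-d\|_1\le C_0\big(\Delta_{\sqrt k}(x)+2\sqrt k\,\|Ax\|\big).\tag{4}$$

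The right side of (4) must be nonnegative, so

$$\sqrt k\,\|x\|\le\|x\|_1+2\sqrt k\,\|Ax\|\qquad\forall x\in\mathbb R^n.\tag{5}$$

Hence $f^*_{dc}=\sqrt k$ for both choices of $\mathcal X$, and the best spherical section constant satisfies $m/\mu=k$.

**Definition 2.** Let $A$ be $(k,C_0)$-stable and put $\varepsilon:=(40C_0)^{-2}$. A set $S\subseteq[n]$ of size $s\ge1$ is *admissible* if

$$\|w_S\|_1\le\varepsilon\|w\|_1+3\sqrt s\,\|Aw\|\qquad\forall w\in\mathbb R^n.\tag{6}$$

This is a robust null space property for the single set $S$.

## 2 Existence of optimal solutions

Parts (i) and (ii) of the first lemma follow the arguments of [1, 2].

**Lemma 1.** *If $f^*_{dc}=+\infty$, then (1) and (2) have solutions. If $f:=f^*_{dc}$ is finite, the following hold.*

*(i) The infima of (1) and (2) are at most $f$ and $\gamma f$, respectively.*

*(ii) Model (1) has a solution if some feasible $x$ has $R(x)\le f$. Model (2) has a solution if some $x\in\mathcal X$ has $F(x)\le\gamma f$.*

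*(iii) Suppose that $\vartheta>0$ and $\|Ax-b\|\ge\vartheta$ for every $x\in\mathcal X$ with $\Delta_f(x)\le0$. Then (1) has no solution, and (2) has no solution for $0<\gamma\le\vartheta^2/(2f)$.*

*Proof.* Both objectives are lower semicontinuous, so a bounded minimizing sequence yields a solution. Along any minimizing sequence, $Ax^j$ is bounded. If $\|x^j\|\to\infty$, then $x^j/\|x^j\|$ accumulates only at unit vectors of $\mathcal N(A)\cap\mathcal X$. This is impossible when $f^*_{dc}=+\infty$, and otherwise it forces $\liminf R(x^j)\ge f$.

For (i), take a feasible $\hat x$ and a vector $d$ attaining $f^*_{dc}$, and let $\tau\to\infty$ in $\hat x+\tau d$.

For (ii), either $x$ is itself optimal, or the infimum is strictly below $f$ (respectively $\gamma f$). In the second case, minimizing sequences are bounded.

For (iii), a point with $\Delta_f(x)>0$ has $R(x)>f$ and $F(x)>\gamma f$. Any other $x\in\mathcal X$ is infeasible for (1) and has $F(x)\ge\gamma+\vartheta^2/2>\gamma f$. Now apply (i). ∎

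Since $R(\hat x)^2\le\|\hat x\|_0$, part (ii) shows that equality may be allowed in (3). The next inequality will show that one cannot go further.

**Proposition 1.** *Let $A$ be $(k,C_0)$-stable, let $S$ be admissible of size $s$, and let $x_0\ne0$ be supported in $S$. Put $f=\sqrt k$. For all $\lambda\in[0,f]$ and $x\in\mathbb R^n$,*

$$\Delta_\lambda(x)\ge\Delta_\lambda(x_0)-(3f+6\sqrt s)\,\|Ax-Ax_0\|.\tag{7}$$

*The inequality is strict if $x\neq x_0$.*

*Proof.* Let $h=x-x_0$, and write $h=d+w$ with $d\in\mathcal D_k$ given by (4). Put

$$\eta=\sqrt\varepsilon=\frac1{40C_0},\qquad z=\|Ah\|=\|Aw\|,\qquad\sigma=\min\{\|x_0\|,\|d\|\}.$$

Applying (6) to $d$ shows that $\operatorname{supp}d$ meets $S$ in at most $\eta^2k$ points. By the Cauchy–Schwarz inequality,

$$\sum_{i\in S}\min\{|x_{0,i}|,|d_i|\}\le\eta f\sigma,\qquad|\langle x_0,d\rangle|\le\eta\|x_0\|\|d\|.$$

Real numbers satisfy $|t+t'|\ge|t|+|t'|-2\min\{|t|,|t'|\}$. Therefore

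$$\|x\|_1\ge\|x_0\|_1+\|h\|_1-2\eta f\sigma-2\|w_S\|_1.\tag{8}$$

Next, define $g(y)=\|x_0\|+\|y\|-\|x_0+y\|$. This function is $2$-Lipschitz and satisfies $0\le g(y)\le2\|y\|$. Moreover,

$$g(d)=\frac{2\big(\|x_0\|\|d\|-\langle x_0,d\rangle\big)}{\|x_0\|+\|d\|+\|x_0+d\|}\ge\frac{(1-\eta)\sigma}{2}\ge\frac\sigma3 .$$

Since $\|x\|-\|x_0\|=\|h\|-g(h)$, inequality (8) gives

$$\Delta_\lambda(x)-\Delta_\lambda(x_0)\ge\Delta_f(h)+\big[(f-\lambda)\|h\|+\lambda g(h)\big]-2\eta f\sigma-2\|w_S\|_1 .$$

The bracket is at least $fg(h)/2$, and hence at least $9\eta fg(h)$. By (4), (5) and (6), respectively,

$$\begin{aligned}
\Delta_f(h)&\ge40\eta\|w\|_1-2fz,\\
9\eta fg(h)&\ge3\eta f\sigma-18\eta f\|w\|\ge3\eta f\sigma-18\eta\|w\|_1-36\eta fz,\\
2\|w_S\|_1&\le2\eta^2\|w\|_1+6\sqrt s\,z .
\end{aligned}$$

Combining these bounds and using $\eta\le1/40$, we obtain

$$\Delta_\lambda(x)-\Delta_\lambda(x_0)\ge20\eta\|w\|_1+\eta f\sigma-(3f+6\sqrt s)z.$$

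If $h\neq0$, then $w\ne0$ or $\sigma>0$. ∎

**Theorem 1.** *Let $A$ be $(k,C_0)$-stable and let $S$ be admissible of size $s$. Let $x_0\in\mathcal X\setminus\{0\}$ be supported in $S$, and put $b_0=Ax_0$.*

*(i) The vector $x_0$ is the unique minimizer of $\|x\|_1$ subject to $Ax=b_0$.*

*(ii) Suppose that $R(x_0)^2\le k$ and $b=b_0$. Then $x_0$ is the unique solution of (1), and (2) has a solution for every $\gamma>0$.*

*(iii) Suppose that $R(x_0)^2>k$, and put*

$$\vartheta=\frac{\|x_0\|_1-\sqrt k\,\|x_0\|}{18\sqrt s}.$$

*For every $b\in A\mathcal X$ with $\|b-b_0\|\le\vartheta$, model (1) has no solution, and (2) has no solution for $0<\gamma\le\vartheta^2/(2\sqrt k)$.*

*Proof.* By (6), $b_0\ne0$. Part (i) is Proposition 1 with $\lambda=0$.

For (ii), take $\lambda=R(x_0)$. Every other feasible $x$ has $\Delta_\lambda(x)>0$, that is, $R(x)>R(x_0)$. Also $F(x_0)\le\gamma\sqrt k$, so Lemma 1(ii) applies.

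For (iii), take $\lambda=f=\sqrt k$ and note that $f<R(x_0)\le\sqrt s$. If $\Delta_f(x)\le0$, then (7) gives

$$\|Ax-b_0\|\ge\frac{\Delta_f(x_0)}{9\sqrt s}=2\vartheta .$$

Thus $\|Ax-b\|\ge\vartheta$, and the case $x=0$ shows that $b\neq0$. Apply Lemma 1(iii). ∎

## 3 The spike–Walsh dictionary

Let $q=2^\ell$ with $\ell\ge1$, and put $m=q^2$, $n=2m$ and $G=\mathbb F_2^{2\ell}$. For $i,j\in G$, let $\chi(i,j)=(-1)^{i\cdot j}$ and $H_{ij}=\chi(i,j)/q$. The matrix $H$ is symmetric and $H^2=I_m$. In this section,

$$A=[\,I_m,\ -H\,],\qquad k=2q=2\sqrt m,\qquad f=\sqrt k .$$

The minus sign matters only when $\mathcal X=\mathbb R_+^n$.

If $P\subseteq G$ is a subspace with $q$ elements, then $H\mathbf 1_{P^\perp}=\mathbf 1_P$, so $(\mathbf 1_P,\mathbf 1_{P^\perp})\in\mathcal D_k$. The positive vector $v=\mathbf 1_G+q\mathbf 1_{\{0\}}$ satisfies $Hv=v$. Hence $(v,v)$ is a positive null vector and $A\mathbb R^n_+=\mathbb R^m$.

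### 3.1 Stability

**Proposition 2.** *The matrix $A$ is $(2\sqrt m,C_0)$-stable for an absolute constant $C_0$.*

*Proof.* Write $x=(u,v)\neq0$, and put

$$U=\|u\|_1,\quad V=\|v\|_1,\quad z=Ax=u-Hv,\quad\zeta=f\|z\|,\quad E=\Delta_f(x)+2\zeta .$$

Call a pair $(i,j)$ *mismatched* if $u_iv_j\chi(i,j)<0$. Let $W$ be the sum of $|u_i||v_j|$ over all mismatched pairs. Then $q\langle u,Hv\rangle=UV-2W$ and $\|z\|^2=\|x\|^2-2\langle u,Hv\rangle$, so

$$\|x\|_1^2-f^2\|x\|^2+\zeta^2=(U-V)^2+8W.\tag{9}$$

In particular $f\|x\|\le\|x\|_1+\zeta$. It follows that $\zeta\le E$ and $|\Delta_f(x)|\le E$.

By homogeneity, assume that $\|x\|_1=2$. Fix a small absolute constant $\delta>0$. If $E\ge\delta$, then (4) holds with $d=0$ and $C_0=2/\delta$. So assume that $E<\delta$. All constants implied by $O(\cdot)$ below are absolute.

*Step 1: two probability vectors.* The left side of (9) is at most $4E+E^2$. Thus $W=O(E)$ and $U,V=1+O(\sqrt\delta)$. We also have

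$$f^2(\|u\|^2+\|v\|^2)=4+O(\delta),\qquad f\,\big|\|u\|-\|v\|\big|\le\zeta<\delta .$$

Hence the probability vectors $\pi=|u|/U$ and $\nu=|v|/V$ satisfy

$$q\|\pi\|^2=1+O(\sqrt\delta),\qquad q\|\nu\|^2=1+O(\sqrt\delta).\tag{10}$$

Draw $I\sim\pi$ and $J\sim\nu$ independently. The pair $(I,J)$ is mismatched with probability $\omega=W/(UV)=O(E)$.

*Step 2: removing the signs.* Since $\omega+\frac13+\frac13<1$, Markov's inequality gives a pair $(i_0,j_0)$ such that $u_{i_0}v_{j_0}\chi(i_0,j_0)>0$, and such that each of $(i_0,J)$ and $(I,j_0)$ is mismatched with probability at most $3\omega$. Define

$$u'_i=\chi(j_0,i)\,u_{i+i_0},\qquad v'_j=\chi(i_0,j+j_0)\,v_{j+j_0}.$$

A direct computation gives

$$\begin{aligned}(Hu'-v')_j&=\chi(i_0,j+j_0)\,(Hu-v)_{j+j_0},\\ u'_iv'_j\,\chi(i,j)&=u_{i+i_0}v_{j+j_0}\,\chi(i+i_0,j+j_0).\end{aligned}$$

Since $Hu-v=Hz$, this signed permutation preserves $\|Ax\|$, $E$ and $\mathcal D_k$, and it translates the set of mismatched pairs. We may therefore assume that $i_0=j_0=0$. Replacing $x$ by $-x$ if necessary, we may also assume that $u_0,v_0>0$. Then each of the events $u_I<0$ and $v_J<0$ has probability at most $3\omega$, so

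$$\mathbb P\big(\chi(I,J)=-1\big)\le7\omega.\tag{11}$$

*Step 3: finding a subspace.* Put

$$\varphi(i)=\mathbb P(\chi(i,J)=-1),\qquad G_t=\{i\in G\mid\varphi(i)\le t/40\}.$$

Since $\varphi(i+i')\le\varphi(i)+\varphi(i')$, we have $G_t+G_{t'}\subseteq G_{t+t'}$. Parseval's identity gives $\sum_i(1-2\varphi(i))^2=m\|\nu\|^2$. By (10), for small $\delta$,

$$\sharp G_5\le\tfrac{16}9\,q\,(1+O(\sqrt\delta))\le1.8\,q .$$

By (11) and Markov's inequality, $\pi(G_1)\ge1-280\omega$. Hence

$$\sharp G_1\ge\pi(G_1)^2/\|\pi\|^2\ge0.95\,q .$$

For $i\in G_4$, the sets $G_1$ and $i+G_1$ both lie in $G_5$, so they intersect. Thus $i\in G_1+G_1\subseteq G_2$. Consequently $G_2+G_2\subseteq G_4\subseteq G_2$, and $P:=G_2$ is a subspace. Its size is a power of two between $0.95q$ and $1.8q$, so $\sharp P=q$.

*Step 4: the mass outside the comb.* Let $Q=P^\perp$, so that $\sharp Q=q$. We have $\pi(P^c)\le280\omega$, and by (10),

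$$\|\pi-\mathbf 1_P/q\|^2=\|\pi\|^2-2\pi(P)/q+1/q=O(\sqrt\delta)/q .$$

If $j\notin Q$, exactly $q/2$ elements $i\in P$ have $\chi(i,j)=-1$. By the Cauchy–Schwarz inequality, their $\pi$-mass is at least $\frac12-O(\delta^{1/4})\ge\frac13$. Now (11) gives $\nu(Q^c)\le21\omega$. Therefore

$$M:=\|u_{P^c}\|_1+\|v_{Q^c}\|_1=O(E).$$

*Step 5: the entries on the comb.* Put $t=q^{-1}\sum_{j\in Q}v_j$ and $t'=q^{-1}\sum_{i\in P}u_i$. For $i\in P$ we have $|(Hv)_i-t|\le M/q$. Since $u=Hv+z$,

$$\|u_P-t\mathbf 1_P\|_1\le M+\sqrt q\,\|z\| .$$

This also bounds $q|t'-t|$. In the same way, $v=Hu-Hz$ gives $\|v_Q-t'\mathbf 1_Q\|_1\le M+\sqrt q\,\|z\|$. Altogether,

$$\|x-t(\mathbf 1_P,\mathbf 1_Q)\|_1\le4M+3\sqrt q\,\|z\|=O(E),$$

which is (4). ∎

### 3.2 Random supports

The next proof uses the standard method of random selectors.

**Lemma 2.** *Let $1\le s\le\varepsilon m$. A uniformly random $s$-element subset $S$ of $[n]$ is admissible with probability at least*

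$$1-8m\exp\big(-\tfrac{\varepsilon^2}{128}\min\{m/s,\sqrt m\}\big).$$

*Proof.* Put $p=s/n\le\varepsilon/2$. Call $T\subseteq G$ *good* if

$$\|(Hv)_T\|_1\le p\|Hv\|_1+\tfrac\varepsilon2\|v\|_1\qquad\forall v\in\mathbb R^m.$$

Split $S$ into $S_1,S_2\subseteq G$ according to the two blocks of $A$, and suppose that both parts are good. For $w=(u,v)$ and $z=Aw$, the relation $u=Hv+z$ gives

$$\|u_{S_1}\|_1\le\sqrt s\,\|z\|+p\big(\|u\|_1+q\|z\|\big)+\tfrac\varepsilon2\|v\|_1 .$$

The relation $v=Hu-Hz$ gives the symmetric bound for $\|v_{S_2}\|_1$. Adding the two and using $2pq=s/q\le\sqrt s$, we obtain (6).

To estimate the probability, first select each index independently with probability $p$. Let $\delta_i$, $i\in G$, be the selectors of one block. The selected part of that block is good if $Z\le\varepsilon/2$, where

$$Z=\sup_{\|v\|_1\le1}\Big|\sum_i(\delta_i-p)\,|(Hv)_i|\Big| .$$

Let $\xi_i$ be independent random signs. In the expectation of any convex increasing function of $Z$, symmetrization [14, Lemma 6.3] replaces $\delta_i-p$ by $2\xi_i\delta_i$. The contraction principle [14, Theorem 4.12] then removes the inner absolute values at the cost of another factor $2$. For $0<\theta\le q/4$, this yields

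$$\mathbb Ee^{\theta Z}\le\mathbb E\exp\Big(4\theta\max_j\Big|\sum_i\xi_i\delta_iH_{ij}\Big|\Big)\le2m\big(1-p+p\cosh(4\theta/q)\big)^m\le2m\,e^{16p\theta^2}.$$

Taking $\theta=\min\{\varepsilon/(64p),\,q/4\}$ gives $\mathbb P(Z>\varepsilon/2)\le2me^{-\theta\varepsilon/4}$.

Passing to both blocks costs a factor $2$. The number of selected indices is binomial with integer mean $s$, so it is at least $s$ with probability at least $1/2$. Since subsets of good sets are good, passing to a uniform $s$-element set costs one more factor $2$. ∎

### 3.3 The dichotomy

**Theorem 2.** *There is an absolute $c>0$ with the following property. Let $A=[I_m,-H]$ and $1\le s\le cm$, and let $S$ be a uniformly random $s$-element subset of $[n]$. With probability at least*

$$1-8m\exp\big(-c\min\{m/s,\sqrt m\}\big),$$

*conclusions (i)–(iii) of Theorem 1 hold with $k=2\sqrt m$, simultaneously for both choices of $\mathcal X$ and all nonzero $x_0\in\mathcal X$ supported in $S$. This probability tends to one as $m\to\infty$ if $s\le cm/(2\log m)$.*

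*Proof.* Combine Theorem 1, Proposition 2 and Lemma 2. ∎

**Corollary 1.** *On the event of Theorem 2, let $x_0\in\mathcal X$ have support $S$ and nonzero entries of equal magnitude, and let $b=Ax_0$. Then (1) has a solution if and only if $s\le m/\mu=2\sqrt m$. Basis pursuit recovers $x_0$ in both cases.*

*Proof.* Here $R(x_0)^2=s$. ∎

**Remark 1.** Some restriction on $\gamma$ is necessary. If $\gamma\ge\|b\|^2/(2(f-1))$, then $F(0)\le\gamma f$, so (2) has a solution by Lemma 1(ii). For the signals of Corollary 1 with $s\ge4\sqrt m$, the bound $\|A\|=\sqrt2$ gives $\vartheta\ge\|b_0\|/90$. For them, both the noise level and the range of $\gamma$ in Theorem 1(iii) have the optimal order.

Nonexistence is also the rule for data that do not come from a sparse signal.

**Theorem 3.** *Let $A=[I_m,-H]$, and suppose that $\|A^\top b\|_\infty\le\|b\|/(4C_0f)$. For both choices of $\mathcal X$, model (1) has no solution, and (2) has no solution for $0<\gamma\le3\|b\|^2/(8f)$. The hypothesis holds for all but a fraction $4me^{-c\sqrt m}$ of the unit vectors $b$.*

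*Proof.* Let $\Delta_f(x)\le0$. By (4), $x=d+w$ with $Ad=0$ and $\|w\|_1\le2C_0f\|Ax\|$. Hence

$$\langle Ax,b\rangle=\langle w,A^\top b\rangle\le\tfrac12\|Ax\|\|b\| .$$

This implies $\|Ax-b\|^2\ge\frac34\|b\|^2$, and Lemma 1(iii) applies.

For a uniformly random unit vector $b$, each of the $2m$ unit columns $a_j$ of $A$ satisfies $\mathbb P(|\langle a_j,b\rangle|>t)\le2e^{-mt^2/2}$. Take $t=1/(4C_0f)$ and use a union bound. ∎

## 4 Other spherical section constants

The value $m/\mu=2\sqrt m$ is far below the order $m/\log(en/m)$ allowed by (F1). We now show that (3) remains sharp up to that order.

**Theorem 4.** *There is an absolute $c>0$ with the following property. Let $m<n$, and let $k$ be an integer with $2\le k\le cm/\log(en/m)$. Then there is a $(k,2)$-stable matrix $A\in\mathbb R^{m\times n}$ of rank $m$ for which every set $S$ with*

$$1\le\sharp S\le\frac{cm}{\log(en/m)},\qquad\sharp(S\cap[k])\le ck$$

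*is admissible. In particular, $m/\mu=k$, and Theorem 1 applies to all these supports.*

*Proof.* Put $f=\sqrt k$, $K^2=c_1m/\log(en/m)$ and $\varepsilon=80^{-2}$. By (F1), there is a subspace $\mathcal V$ of codimension $m+1$ on which $\|\cdot\|_1\ge K\|\cdot\|$. If $n=m+1$, take $\mathcal V=\{0\}$. Choose $c\le\varepsilon/2$ so small that $6f\le K$ and $\sqrt s\le\varepsilon K/2$ for every allowed size $s=\sharp S$.

The vector $d=\mathbf 1_{[k]}$ is not in $\mathcal V$, because $R(d)=f<K$. Take $A$ with $\mathcal N(A)=\mathcal V\oplus\mathbb Rd$, scaled so that

$$\|Ax\|\ge2f\,(1+\sqrt n/K)\operatorname{dist}(x,\mathcal N(A))\qquad\forall x.$$

Write $x=\tau d+w$ and $w=w_0+e$, with $w_0\in\mathcal V$ and $e\perp\mathcal N(A)$. Then

$$\|w\|\le\frac{\|w\|_1+\sqrt n\,\|e\|}K+\|e\|\le\frac{\|w\|_1}K+\frac{\|Ax\|}{2f}.\tag{12}$$

In particular, $f\|w\|\le\frac16\|w\|_1+\frac12\|Ax\|$. We also have

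$$\|x\|_1\ge|\tau|k+\|w\|_1-2f\|w\|,\qquad f\|x\|\le|\tau|k+f\|w\|.\tag{13}$$

Therefore $\Delta_f(x)\ge\frac12\|w\|_1-\frac32\|Ax\|$, which gives (4) with $C_0=2$.

The first inequality in (13) also gives $|\tau|k+\|w\|_1\le\frac32(\|x\|_1+\|Ax\|)$. Using (12) once more,

$$\begin{aligned}\|x_S\|_1&\le|\tau|\,\sharp(S\cap[k])+\sqrt s\,\|w\|\\&\le\tfrac\varepsilon2\big(|\tau|k+\|w\|_1\big)+\tfrac12\sqrt s\,\|Ax\|\le\varepsilon\|x\|_1+3\sqrt s\,\|Ax\|.\end{aligned}$$

Thus $S$ is admissible. ∎

## 5 Matrices in general position

The matrices above have small sets of linearly dependent columns. When $\mathcal X=\mathbb R^n$, nonexistence requires some dependence among $m$ columns. The proof adapts the perturbation used in [1, Sect. 3] to study local minimizers.

**Theorem 5.** *Let $\mathcal X=\mathbb R^n$, and suppose that every $m$ columns of $A$ are linearly independent. Then (1) and (2) have solutions for all $b\ne0$ and $\gamma>0$.*

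*Proof.* The subspace $L=\{x\mid Ax\in\mathbb Rb\}$ has codimension $m-1$ and contains $\mathcal N(A)$. Let $x$ maximize $\|x\|$ over $\{x\in L\mid\|x\|_1\le1\}$. Then $x$ minimizes $R$ over $L\setminus\{0\}$, so $R(x)\le f^*_{dc}$.

Suppose that $\|x\|_0\ge m+1$. The vectors of $L$ supported in $\operatorname{supp}x$ then form a space of dimension at least two. One of them, $e\ne0$, is orthogonal to $\operatorname{sign}(x)$. For small $t>0$, both vectors $x\pm te$ have the same $L_1$ norm as $x$, and one has a larger $L_2$ norm. This is a contradiction.

Hence $\|x\|_0\le m$ and $Ax\ne0$, so a multiple of $x$ is feasible for (1). Lemma 1(ii) applies to both models. ∎

**Remark 2.** Theorem 5 restores existence but gives no bound on the solutions. Let $A$ and $b$ be as in Theorem 1(iii), with $A$ of rank $m$ and $\mathcal X=\mathbb R^n$, and let $A_j\to A$ be in general position. The projectors onto $\mathcal N(A_j)$ converge, so solutions $x^j$ of the perturbed problems (1) satisfy $\limsup R(x^j)\le\sqrt k$. An accumulation point would solve the original problem (1). Hence $\|x^j\|\to\infty$.

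The proof of Theorem 5 rescales $x$ by a factor that may be negative. This is not allowed when $\mathcal X=\mathbb R^n_+$, and the conclusion then fails.

**Theorem 6.** *Let $\mathcal X=\mathbb R^n_+$, and let $A$ have independent standard Gaussian entries, with $m\to\infty$ and $n/m\to\alpha\in(1,\infty)$.*

*(i) If $\alpha<2$, then with probability tending to one, (1) and (2) have solutions for all $b\in A\mathcal X\setminus\{0\}$ and $\gamma>0$.*

*(ii) If $\alpha>2$, the following holds with probability at least $c\alpha^{-C}-o(1)$. We have $A\mathcal X=\mathbb R^m$, and there is an open ball of data $b$ for which (1) has no solution and (2) has no solution for all sufficiently small $\gamma$.*

*Proof.* Part (i) follows from (F2) and Lemma 1.

For (ii), write $A=[A',a]$, where $a$ is the last column. Express $A'$ in an orthonormal basis that depends only on $a$ and begins with $a/\|a\|$. Let $g^\top$ be the first row and $B$ the remaining rows. Then $a$, $g$ and $B$ are independent and standard Gaussian. Put

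$$\Gamma=\mathcal N(B)\cap\mathbb R^{n-1}_+=\{y\ge0\mid A'y\in\mathbb Ra\}.$$

By (F1) and (F2), with probability tending to one we have $\Gamma\ne\{0\}$, $\|a\|\le2\sqrt m$, and

$$\rho:=\min_{y\in\Gamma\setminus\{0\}}R(y)\ge\sqrt{cm/\log(e\alpha)}\ge\sqrt2 .$$

Choose a unit minimizer $y$ as a measurable function of $B$. Given $(a,B)$, the variable $N=-\langle g,y\rangle$ is standard Gaussian. With $t=N/\|a\|$ we have $A'y=-ta$.

For a suitable absolute constant $C'$, the event $N>C'\sqrt{\log(e\alpha)}$ implies $t>4/\rho\ge2\rho/(\rho^2-1)$. This event has conditional probability at least $c\alpha^{-C}$, and we work on it from now on. The vector $(y,t)$ is a nonnegative null vector of $A$, and

$$f:=f^*_{dc}\le R(y,t)=\frac{\rho+t}{\sqrt{1+t^2}}<\rho .$$

Almost surely, every $m$ columns of $A$ are independent. So $(y,t)$ has at least $m+1$ positive entries, and the corresponding columns positively span $\mathbb R^m$. Thus $A\mathcal X=\mathbb R^m$.

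Let $b_0=-a$, and let $x=(y',\xi)\ge0$ satisfy $Ax=b_0$. Then $A'y'=-(1+\xi)a$. Hence $y'\in\Gamma$, $\|y'\|\ge(1+\xi)\|a\|/\|A'\|$, and $(y',1+\xi)\in\mathcal N(A)\cap\mathcal X$. Write

$$x=\frac1{1+\xi}\,(y',0)+\frac\xi{1+\xi}\,(y',1+\xi).$$

The function $\Delta_f$ is concave on $\mathbb R^n_+$ and nonnegative on $\mathcal N(A)\cap\mathcal X$. Therefore

$$\Delta_f(x)\ge\frac{(\rho-f)\|y'\|}{1+\xi}\ge\frac{(\rho-f)\|a\|}{\|A'\|}>0 .$$

This bound is uniform over the feasible set, and $\Delta_f$ is Lipschitz. By (F3), there is $\vartheta>0$ such that every $x\ge0$ with $\Delta_f(x)\le0$ has $\|Ax-b_0\|\ge2\vartheta$. Lemma 1(iii) now applies to every $b$ with $\|b-b_0\|<\vartheta$. ∎

## 6 Conclusions

The sparsity bound in the existence theorem of [1, 2] cannot be raised to $m/\mu+1$, for either model or either class of signals. On the spike–Walsh dictionary it marks an exact threshold for typical signals with entries of equal magnitude. Beyond that threshold, and up to sparsity of order $m/\log m$, basis pursuit succeeds while the constrained $L_1/L_2$ model has no solution. General position removes the difficulty for arbitrary signals but not for nonnegative ones.

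The Gaussian result is weaker than the spike–Walsh result in two respects. We have not shown that the probability in Theorem 6(ii) tends to one, and the data constructed there are not claimed to come from sparse signals. The sparsity at which nonnegative solutions first cease to exist for Gaussian matrices remains open.
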